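\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage[round,comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\oD}{\overline{D}}
\newcommand{\od}{\overline{d}}
\allowdisplaybreaks

\begin{document}

\title{\bf How Long Must a Panel Be? Worst-Case Information for a Continuous Treatment with Carryover and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the aggregate causal response in the two-way fixed effects model of Xiao and Wu (2025), without covariates, when a bounded continuous treatment acts for $L$ periods and its current value enters linearly. Under strict exogeneity and nondegenerate treatment innovations, $T$ periods carry information of order $T$ whatever $L$ is. We determine how large $T$ must be for this to hold in the worst case when treatments may respond to past outcomes. With linear lags and a treatment variance at most $\kappa>1$ times the innovation variance, the threshold is $\exp(2\sqrt{L\log\kappa})$ up to a power of $L$, and shorter panels can leave the response unidentified. With linear lags and sequential overlap, $L+1$ periods identify the response. Yet the worst-case information is only $\exp\{-\Theta(L/\log^2(2T/L))\}$ for $L<T\le\exp(cL^{1/3})$, and the threshold is $\exp\{\Theta(L^{1/3})\}$. With overlap and arbitrary bounded carryover terms, the threshold is $\exp\{\Theta(L)\}$. The negative results apply to all estimators.
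\end{abstract}

\section{Introduction}
Many continuous treatments keep acting after they are delivered, and many are adjusted in response to earlier outcomes. \citet{xw}, henceforth XW, accommodate both features in a two-way fixed effects (TWFE) model of potential outcomes that builds on \citet{sobel}. They estimate aggregate causal responses by least squares when feedback is excluded, and by the generalized method of moments (GMM) of \citet{ab} when it is allowed. Both estimators are $\sqrt N$-consistent, the second under a rank condition. Their theorems thus leave open how much precision feedback costs once outcomes depend on the treatment history, and whether a better estimator could recover it.

Without carryover the danger is familiar. Lagged levels are weak instruments for a regressor that is close to a random walk \citep{bb}. This problem is visible, because the variance of a random walk grows, and it is short-lived, because the treatment is bounded. If the treatment variance never exceeds five times the innovation variance, six periods guarantee identification. One might expect a few multiples of $L$ periods to do the same when the treatment acts for $L$ periods. We show that no polynomial in $L$ is enough.

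The efficiency bound at a \emph{given} distribution is due to \citet{ch92}; see also \citet{abover} and \citet{hahn}. Recent work does not, to our knowledge, say how bad that bound can be as a function of $L$ and $T$. \citet{wsx} extend XW to nonparametric functions of finitely many lags, assuming that a square integrable representer of the estimand exists. \citet{cfhw} treat long panels with many lags under dependence conditions that exclude unit roots. \citet{ms} and \citet{msj} address the bias caused by many regressors, and the latter provide inference that is robust to weak instruments. The identification failures in \citet{ch22} and \citet{lee}, surveyed by \citet{bon}, come from individual-specific slopes, whereas our slopes are common to all individuals.

We make two contributions.

First, we construct treatment processes that look harmless but carry no information, or exponentially little, for a very long time. One is an autoregression with an exact unit root whose variance stays bounded for $\exp(c\sqrt L)$ periods. In another, the density of each treatment given the earlier ones is within any prescribed factor of the uniform density.

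Second, we prove that these examples are essentially the worst possible. Table \ref{tab} lists the resulting thresholds. For linear lags, XW's own estimator, optimally weighted, attains the best order of variance beyond the threshold, and its rank condition need not be assumed.

\begin{table}[h]
\centering
\caption{Panel length that guarantees information of order $T$ ($\kappa$ and the overlap constant fixed, $L\to\infty$)}\label{tab}
\begin{tabular}{llll}
\toprule
Feedback & Carryover & Treatment process & Threshold\\
\midrule
excluded & any bounded terms & nondegenerate innovations & $2$\\
allowed & linear lags & variance ratio at most $\kappa$ & $\exp\{2\sqrt{L\log\kappa}+O(\log L)\}$\\
allowed & linear lags & sequential overlap & $\exp\{\Theta(L^{1/3})\}$\\
allowed & any bounded terms & sequential overlap & $\exp\{\Theta(L)\}$\\
\bottomrule
\end{tabular}
\end{table}

Several tools come from other fields. Our autoregression is a rescaled Geronimus polynomial \citep{simon}, and bounding an inverse Toeplitz matrix through partial autocorrelations follows \citet{cyb}. The use of subharmonicity on a small disc near the unit circle adapts \citet{be} and \citet{bek}. Related estimates produce the exponent $1/3$ in trace reconstruction \citep{np,dos}.

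Section 2 describes the model and Section 3 defines the information. Section 4 states the main results, Section 5 gives a numerical illustration, Section 6 discusses their scope, and Section 7 concludes. Lemmas and proofs are in the Appendix.

\section{Model setup}

\subsection{Basic framework and causal estimand}
We observe $(D_t,Y_t)_{t\le T}$, $T\ge2$, for $N$ i.i.d.\ individuals, and suppress the individual index. Write $\oD_t=(D_1,\dots,D_t)$. The treatment range is rescaled to $[-1,1]$, and the law $P$ of $\oD_T$ has a density. As in XW, all treatments before period 1 equal a common constant. Its value is immaterial here, and we set it to zero.

We use XW's model FEC-SEI with no covariates and with nonrandom time effects $V_t$:
\begin{equation}\label{model}
Y_t(\od_t)=\tau(\od_t)+U+V_t+\varepsilon_t(\od_t),\qquad \E[\varepsilon_t(\od_t)\mid U]=0,\qquad Y_t=Y_t(\oD_t).
\end{equation}
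The treatment acts for $L$ periods through
\begin{equation}\label{tau}
\tau(\od_t)=\tau_0d_t+\sum_{s=1}^S\tau_sF_s(d_{t-1},\dots,d_{t-L+1}),
\end{equation}
where the carryover terms $F_s$ are known bounded measurable functions that do not depend on $t$. The leading case is that of \emph{linear lags}, in which $S=L-1$ and $F_s=d_{t-s}$. XW's estimand $ACRW^*$ averages $\partial\E[Y_t(\od_t)]/\partial d_t$ over histories and periods, so here $ACRW^*=\tau_0$.

\subsection{Identifying assumptions}
The sequential conditional independence assumption SCIA-I reads
\begin{equation}\label{scia}
\{Y_j(\od_j)\}_{j\ge t}\perp D_t\mid \oD_{t-1}=\od_{t-1},\,U,\qquad t=1,\dots,T.
\end{equation}
It permits feedback and gives $\E[\varepsilon_t\mid\oD_t,U]=0$ for the realized error $\varepsilon_t=\varepsilon_t(\oD_t)$. XW's stronger SCIA-II gives strict exogeneity, $\E[\varepsilon_t\mid\oD_T,U]=0$. A \emph{structure} is a joint law of the individual effect, treatments and potential outcomes satisfying \eqref{model}--\eqref{scia}.

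\subsection{Classes of treatment processes}
Let $\nu_t=D_t-\E[D_t\mid\oD_{t-1}]$ be the treatment innovation and let $\sigma^2=\min_t\E\nu_t^2>0$. We consider two classes of laws $P$.
\begin{itemize}
\item \emph{Bounded variance ratio.} For $\kappa>1$, $P\in\mathcal V_\kappa$ if $\max_t\Var(D_t)\le\kappa\sigma^2$.
\item \emph{Sequential overlap.} For $0<\eta<1$, $P\in\mathcal O_\eta$ if, for every $t$, the density of $D_t$ given $\oD_{t-1}$ lies between $\eta/2$ and $1/(2\eta)$ on $[-1,1]$.
\end{itemize}
Overlap gives $\E[\nu_t^2\mid\oD_{t-1}]\ge\eta/3$, so $\mathcal O_\eta\subset\mathcal V_{3/\eta}$.

\section{Information about the aggregate causal response}
We evaluate precision at a favorable structure, called the \emph{benchmark}. In it $\oD_T\sim P$, the variables $U,\varepsilon_1,\dots,\varepsilon_T$ are i.i.d.\ $N(0,1)$ and independent of the treatments, and $Y_t(\od_t)=U+\varepsilon_t$. Feedback is absent at the benchmark, but the researcher does not know this. Asymptotic variances are those of $\sqrt N(\hat\tau_0-\tau_0)$ as $N\to\infty$, as in XW.

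For $a=(a_0,\dots,a_S)$, let $h_t$ be $a_0D_t+\sum_sa_sF_s(D_{t-1},\dots,D_{t-L+1})$ minus its mean. Define
\begin{equation}\label{info}
I(P)=\min_{a:\,a_0=1}\ \min_M\ \sum_{t=1}^T\E(h_t-M_t)^2,
\end{equation}
where $M$ ranges over mean zero martingales with respect to the treatment history. For linear lags, define $I^G(P)$ by the same formula, with $M_t$ instead the linear projection of an arbitrary fixed variable on the centered $D_1,\dots,D_t$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] If $I(P)>0$, then $ACRW^*$ is identified, and GMM with polynomial instruments has a benchmark asymptotic variance arbitrarily close to $1/I(P)$. For linear lags, $I^G(P)\le I(P)$. If also $T\ge L$ and $I^G(P)>0$, then XW's rank condition holds, and their optimally weighted estimator has benchmark asymptotic variance $1/I^G(P)$.
\item[(b)] No regular estimator has a benchmark asymptotic variance below $1/I(P)$. This remains true if it is known that $U\sim N(0,1)$ and that each $\varepsilon_t$ is $N(0,1)$ and independent of $(U,\oD_t,\varepsilon_1,\dots,\varepsilon_{t-1})$.
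\item[(c)] Let $a_0=1$, let $M$ be a mean zero martingale bounded by $b$, and let $|\delta|\le1/(8bT^{1/4})$. There is a structure with treatment law $P$, $ACRW^*=\delta$, $|U|\le1/2$ and $\Var(\varepsilon_t)\le2$ whose observed law has Kullback--Leibler divergence at most $\frac{\delta^2}{2}\sum_t\E(h_t-M_t)^2$ from that of the benchmark. In particular, $ACRW^*$ is not identified at the benchmark if $I(P)=0$.
\end{enumerate}
\end{proposition}

The quantity $I(P)$ is the homoskedastic bound of \citet{ch92}, written as a distance. Our subject is its smallest possible value.

Two comparisons fix the scale. Taking $a=(1,0,\dots,0)$ and $M=0$ gives $I(P)\le\kappa\sigma^2T$ on $\mathcal V_\kappa$. Under SCIA-II one may use TWFE, whose inverse asymptotic variance at the benchmark is
\begin{equation}\label{twfe}
\min_{a_0=1}\sum_t\E\Big(h_t-\frac1T\sum_jh_j\Big)^2\ \ge\ \min_{a_0=1}\frac14\sum_{t\ge2}\E(h_t-h_{t-1})^2\ \ge\ \frac{\sigma^2(T-1)}4.
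\end{equation}
The last step holds because $h_t-h_{t-1}$ has innovation $\nu_t$. So when feedback is excluded, carryover of any length costs at most a constant factor.

\section{Worst-case theory}
We begin with the bounded variance ratio. Define
\[
Q=\exp\big\{2L\operatorname{arccosh}(\kappa^{1/(2L)})\big\}.
\]
For fixed $\kappa$, we have $\log Q=2\sqrt{L\log\kappa}+O(L^{-1/2})$.

\begin{theorem}\label{t1}
Consider linear lags, with any $L\ge1$ and $\kappa>1$.
\begin{enumerate}
\item[(a)] If $T\le Q/(16\sqrt L)$, then $I(P)=0$ for some $P\in\mathcal V_\kappa$. Over those $P\in\mathcal V_\kappa$ whose density is positive on all of $[-1,1]^T$, the infimum of $I(P)$ is also zero.
\item[(b)] If $T\ge8L^3Q$, then $I^G(P)\ge\sigma^2T/36$ for every $P\in\mathcal V_\kappa$.
\end{enumerate}
\end{theorem}

The second sentence of (a) covers XW's requirement that every treatment level have positive density in every period. Overlap is stronger, since it bounds the density from below after every history. It restores identification as soon as $T>L$, but it restores precision only much later.

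\begin{theorem}\label{t2}
Consider linear lags and put $\lambda=\log(2T/L)$. There are constants $c,C>0$, depending only on $\eta$, such that the following hold for $L\ge C$.
\begin{enumerate}
\item[(a)] If $T\le L$, then $I(P)=0$ for some $P\in\mathcal O_\eta$. If $T>L$, then $I(P)>0$ for all $P\in\mathcal O_\eta$.
\item[(b)] If $L<T\le\exp(cL^{1/3})$, then
\[
\exp(-CL/\lambda^2)\ \le\ \inf_{P\in\mathcal O_\eta}I(P)\ \le\ \exp(-cL/\lambda^2).
\]
\item[(c)] If $T\ge\exp(CL^{1/3})$, then $I^G(P)\ge\eta T/108$ for every $P\in\mathcal O_\eta$.
\end{enumerate}
\end{theorem}

For example, the worst-case variance bound is $\exp\{\Theta(L)\}$ when $T=10L$, and it is still $\exp\{\Theta(L/\log^2L)\}$ when $T=L^{10}$. XW also allow nonlinear functions of past treatments. For these the threshold is higher.

\begin{theorem}\label{t3}
Let $I_*$ be the infimum of $I(P)$ over $P\in\mathcal O_\eta$ and over all specifications \eqref{tau}. There are constants $c,C>0$, depending only on $\eta$, such that the following hold for $L\ge C$.
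\begin{enumerate}
\item[(a)] If $T>L$, then $I_*\ge e^{-CL}$.
\item[(b)] If $L<T\le e^{cL}$, then $I_*\le e^{-cL}$, already with a single carryover term.
\item[(c)] If $T\ge e^{CL}$, then $I_*\ge\eta T/108$.
\end{enumerate}
\end{theorem}

The negative results are not confined to regular estimators or to large samples.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{t2}(b), there are two structures with the same treatment law in $\mathcal O_\eta$, and with $\Var(U)\le1$ and $\Var(\varepsilon_t)\le2$, that have the following property. If $N\le\exp(cL/\lambda^2)$, then under one of them any given estimator misses $ACRW^*$ by at least $T^{-5/4}/32$ with probability at least $0.48$. The same holds for $N\le e^{cL}$ in the setting of Theorem \ref{t3}(b), for a suitable carryover term.
\end{corollary}

\section{An illustration}
Take monthly data and $\kappa=5$, which roughly says that the past explains at most 80\% of the treatment variance. If $L=1$, then $I(P)=0$ forces the centered treatment to be a martingale. Its final variance is then at least $\sigma^2T$, so six months guarantee identification.

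If the treatment acts for one year, then $Q\approx7{,}244$, and by Theorem \ref{t1}(a) identification can fail with 130 months of data. If it acts for two years, then $Q\approx268{,}000$, and identification can fail with 3,400 months. In each case two months suffice under SCIA-II, by \eqref{twfe}.

The process behind these numbers is easy to describe. Start from the stationary autoregression whose $L$ partial autocorrelations all equal the same positive number, of order $L^{-1/2}$. Its variance ratio is bounded, yet one of its roots is within $\exp(-c\sqrt L)$ of one. Rescaling the lag polynomial moves this root to one and barely changes the variance over the sample. A distributed lag of the treatment is then a martingale, and its effect cannot be separated from the individual effect.

\section{Discussions}
First, the loss is not caused by estimating many coefficients. Each negative result uses one direction $a$, so it persists if the researcher is told that direction and estimates only its scale.

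Second, the usual extra moment conditions do not remove the variance bounds. By Proposition \ref{prop}(b), these bounds hold even with known i.i.d.\ Gaussian errors. They therefore cover lagged outcomes as instruments and the conditions that \citet{as} derive from uncorrelated, homoskedastic errors. The exact nonidentification and Corollary \ref{cor}, in contrast, use the freedom that FEC-SEI leaves to the joint law of the errors.

Third, our alternatives let treatments depend on $U$, as SCIA-I permits. The bounds do not apply to a researcher who excludes this dependence, as some of XW's causal graphs do, or who imposes the mean stationarity of \citet{bb}. They are also worst-case statements, and a particular treatment process can be far more informative. Since $I(P)$ depends on the treatment law alone, it can be examined before any outcome is used.

\section{Conclusion}
When feedback is excluded, carryover costs at most a constant factor in the precision of the aggregate causal response. When feedback is allowed, the same guarantee requires a panel whose length grows faster than any power of the carryover length, even under overlap. For linear lags, XW's estimator has the optimal order of variance beyond the threshold, and well below it no estimator works uniformly. We have not determined the power of $L$ in Theorem \ref{t1}, or the constants in the exponents of Theorems \ref{t2} and \ref{t3}.

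\begin{appendices}
\section{Auxiliary results}
We write $\|\xi\|_2=(\E\xi^2)^{1/2}$ for a random variable and $\|A\|_\infty=\max_{|z|=1}|A(z)|$ for a polynomial. The constants $c,C$ depend only on $\eta$ and may change between appearances. If $\deg A\le L$ and $0<r<r'$, the maximum principle applied to $z^LA(1/z)$ gives
\begin{equation}\label{growth}
\max_{|z|=r'}|A(z)|\le(r'/r)^L\max_{|z|=r}|A(z)|.
\end{equation}

Given $a$ with $a_0=1$, set $h_0=M_0=0$ and
\[
\Delta h_t=h_t-h_{t-1},\qquad g_t=\E[\Delta h_t\mid\oD_{t-1}],\qquad \Gamma=\sum_{t=1}^T\|\Delta h_t\|_2^2.
\]
Then $\Delta h_t=\nu_t+g_t$, so $\Gamma\ge\sigma^2T$ and $\sum_t\|g_t\|_2^2\le\Gamma$. For linear lags we put
\[
A(z)=(1-z)\sum_{j<L}a_jz^j=\sum_{j\le L}A_jz^j,
\]
so that $\Delta h_t$ is the centered version of $\sum_jA_jD_{t-j}$. The polynomials obtained in this way are exactly the real ones with $\deg A\le L$, $A(0)=1$ and $A(1)=0$. We call them \emph{admissible}.

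\begin{lemma}\label{basic}
Let $J=\sum_t\|h_t-M_t\|_2^2$.
\begin{enumerate}
\item[(i)] If $M$ is a mean zero martingale, then $\sum_t\|g_t\|_2^2\le4J$.
\item[(ii)] If $M$ has orthogonal increments and $\|h_T\|_2\le\sqrt\Gamma/2$, then $J\ge\sigma^2T/36$.
\item[(iii)] For linear lags, $\sum_j|a_j|\le L\|A\|_\infty/2$.
\end{enumerate}
\end{lemma}
\emph{Proof.} Let $e=h-M$, so that $\sum_t\|\Delta e_t\|_2^2\le4J$. Part (i) follows from $g_t=\E[\Delta e_t\mid\oD_{t-1}]$. For (ii), the triangle inequality gives $\sqrt\Gamma\le\|M_T\|_2+2\sqrt J\le\|h_T\|_2+3\sqrt J$.

For (iii), the discrete Parseval identity at the $L$ solutions $z_k$ of $z^L=-1$ gives
\[
\sum_ja_j^2=\frac1L\sum_k\frac{|A(z_k)|^2}{|1-z_k|^2}.
\]
The case $A=1-z^L$ shows that $\sum_k|1-z_k|^{-2}=L^2/4$. Hence $\sum_ja_j^2\le L\|A\|_\infty^2/4$, and the Cauchy--Schwarz inequality finishes the proof. Q.E.D.

\medskip
We use the following facts about the Szeg\H{o} recursion \citep[Chapter 1]{simon}. For $\beta_n\in(-1,1)$, let $\Phi_0=\Phi_0^*=1$ and
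\begin{equation}\label{szego}
\Phi_n=z\Phi_{n-1}-\beta_n\Phi_{n-1}^*,\qquad \Phi_n^*=\Phi_{n-1}^*-\beta_nz\Phi_{n-1}.
\end{equation}
Then $\Phi_n^*(z)=z^n\Phi_n(1/z)$ has no zero in the closed unit disc, $\Phi_n^*(0)=1$, and $\|\Phi_n\|_\infty=\|\Phi_n^*\|_\infty\le\prod_{j\le n}(1+|\beta_j|)$. The squared Taylor coefficients of $1/\Phi_n^*$ sum to $\prod_{j\le n}(1-\beta_j^2)^{-1}$. Conversely, the monic orthogonal polynomials of a real positive definite Toeplitz form satisfy \eqref{szego} for some such $\beta_n$, and
\[
\langle\Phi_n,\Phi_n\rangle=\langle\Phi_n^*,\Phi_n^*\rangle=\langle1,1\rangle\prod_{j\le n}(1-\beta_j^2).
\]

\begin{lemma}[A hidden unit root]\label{root}
Let $\theta>0$ and $0<w\le1/2$ satisfy $we^{2L\theta}\ge1$ or $w(1-w)^LLe^{L\theta}\ge1$. Then there is an admissible $A$ such that, with $1/A(z)=\sum_{k\ge0}\psi_kz^k$,
\[
\sum_{k=1}^{T-1}\psi_k^2\le e^{4.4wT}(\cosh^{2L}\theta-1),\qquad \|A\|_\infty\le e^{2.2wL+L\theta}.
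\]
\end{lemma}
\emph{Proof.} Take every $\beta_n$ equal to $\beta=\tanh\theta$. Put $q=(1+\beta)/(1-\beta)=e^{2\theta}$ and $x=(1-w)/(1+w)$. At $z=x$, the quantities $u_n^\pm=\Phi_n^*\pm\Phi_n$ satisfy
\[
u_n^\pm=\frac{1\mp\beta}{1+w}\,(u_{n-1}^\pm+wu_{n-1}^\mp),\qquad u_0^+=2,\quad u_0^-=0.
\]
Hence $u_n^+>0$, and $y_n=u_n^-/u_n^+\ge0$ obeys $y_0=0$ and $y_n=q(y_{n-1}+w)/(1+wy_{n-1})$.

Suppose that $y_L<1$. Since $y_{n-1}\ge1$ implies $y_n\ge1$, all of $y_0,\dots,y_L$ are below one. Therefore $y_n\ge q\{y_{n-1}+w(1-y_{n-1})\}$. This gives both $y_L\ge wq^L$ and
\[
y_L\ge w(1-w)^L\sum_{m=1}^Lq^m\ge w(1-w)^LLq^{L/2},
\]
contrary to the hypothesis. So $y_L\ge1$, which means that $\Phi_L(x)\le0$.

As $\Phi_L(1)=(1-\beta)^L>0$, there is a zero $x_0\in[x,1)$ of $\Phi_L$. Then $A(z)=\Phi_L^*(z/x_0)$ is admissible. Moreover $1/x_0\le1/x\le e^{2.2w}$, and $\psi_k$ is $x_0^{-k}$ times the $k$th coefficient of $1/\Phi_L^*$. The first bound follows from $(1-\beta^2)^{-1}=\cosh^2\theta$. The second follows from \eqref{growth} and $1+\beta\le e^\theta$. Q.E.D.

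\medskip
The next lemma is the main step under overlap. It says that a filter whose output has a small predictable part cannot have very large coefficients.

\begin{lemma}\label{key}
Consider linear lags and $P\in\mathcal O_\eta$. For integers $6\le\ell\le L$ and $0\le s\le T-2L$,
\[
\|A\|_\infty\le25K\exp\big(52\sqrt{L/\ell}\big),\qquad\text{where}\quad K=10+5(2/\eta)^{\ell/2}\max_{s<t\le s+2L}\|g_t\|_2.
\]
\end{lemma}
\emph{Proof. Step 1: steering $\ell$ treatments.} For $v\in[-1,1]^\ell$, let $P_v$ be obtained from $P$ by replacing the conditional density of $D_{s+1+j}$ with $d\mapsto(1+v_jd)/2$ for $0\le j<\ell$. All other conditional densities are unchanged. Then $\E_vD_{s+1+j}=v_j/3$ for $j<\ell$. Also $dP_v/dP\le(2/\eta)^\ell$, so $|\E_v\xi|\le(2/\eta)^{\ell/2}\|\xi\|_2$ for any function $\xi$ of the treatments.

Fix $\zeta$ on the unit circle, write $\zeta^{-j}=v_j+\mathrm iv_j'$, and define
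\[
\mathcal E=\tfrac32(\E_v-\E_{-v})+\tfrac{3\mathrm i}2(\E_{v'}-\E_{-v'}),\qquad x_j=\mathcal ED_{s+1+j},\qquad X(z)=\sum_{j=0}^{2L-1}x_jz^j.
\]
For real $\xi$, $|\mathcal E\xi|$ is at most five times the largest of the four absolute expectations. Thus $|x_j|\le5$ for all $j$, and $x_j=\zeta^{-j}$ for $j<\ell$. The functional $\mathcal E$ vanishes on functions of $\oD_s$, including constants. So for $j<2L$, the coefficient of $z^j$ in $AX$ is $\mathcal E(\nu_{s+1+j}+g_{s+1+j})$. Since $|\nu_t|\le2$, its modulus is at most $K$.

\emph{Step 2: the remaining coefficients.} The coefficients of $AX$ of degree at least $2L$ involve only $x_L,\dots,x_{2L-1}$, so their Euclidean norm is at most $5\sqrt L\|A\|_\infty$. For $|z|<1$, the Cauchy--Schwarz inequality and the bound $L(1-|z|)|z|^L\le1$ give
\[
(1-|z|)\,|A(z)X(z)|\le K+5\|A\|_\infty|z|^{3L/2}.
\]
Let $k=\log(5\|A\|_\infty/K)$. We may assume that $k>0$. Put $r=e^{-2k/(3L)}$. The right side above is at most $2K$ when $|z|\le r$. Together with $|x_j|\le5$, this yields
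\begin{equation}\label{X}
\log|X(z)|\le\log\frac5{1-|z|}-\log^+\frac{|A(z)|}K,\qquad|z|\le r.
\end{equation}

\emph{Step 3: averaging over a small circle.} Let $p=3/\ell\le1/2$ and $\rho=r(1-p)$. Since $\rho^\ell\le e^{-3}$,
\[
|X(\rho\zeta)|\ge\frac{1-6\rho^\ell}{1-\rho}\ge\frac1{2(1-\rho)}.
\]
Consider the circle $z_\phi=r\zeta(1-p+pe^{\mathrm i\phi})$, which has center $\rho\zeta$ and lies in $|z|\le r$. The identity $|1-p+pe^{\mathrm i\phi}|^2=1-4p(1-p)\sin^2(\phi/2)$ gives
\[
1-|z_\phi|\ge1-r+rp\sin^2(\phi/2)\ge(1-\rho)\sin^2(\phi/2).
\]
The average of $-\log\sin^2(\phi/2)$ is $\log4$. Since $\log|X|$ is subharmonic, averaging \eqref{X} over the circle shows that
\[
\frac1{2\pi}\int_0^{2\pi}\log^+\frac{|A(z_\phi)|}K\,d\phi\le\log40<4.
\]

\emph{Step 4: returning to the unit circle.} Let $y=\sqrt{p/L}$, which is at most $p$. The Poisson kernel of the small circle at the point $r(1-y)\zeta$ is at most $2p/y$. Subharmonicity of $\log|A|$ therefore gives $|A(r(1-y)\zeta)|\le Ke^{8p/y}$. This holds for every $\zeta$, and $r$ does not depend on $\zeta$. By \eqref{growth} and $(1-y)^{-L}\le e^{2Ly}$,
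\[
k-\log5\le\tfrac23k+2Ly+8p/y=\tfrac23k+10\sqrt{3L/\ell}.
\]
Hence $k\le3\log5+52\sqrt{L/\ell}$, which is the claim. Q.E.D.

\begin{lemma}\label{doeblin}
For any specification \eqref{tau}, any $P\in\mathcal O_\eta$ and any $L<t\le T$, we have $\|g_t\|_2\ge e^{-CL}\max\{1,\|h_T\|_2\}$. Consequently $I(P)\ge e^{-CL}$ whenever $T>L$.
\end{lemma}
\emph{Proof.} We use Doeblin's contraction argument. Let $\mu$ be the uniform law on $[-1,1]^L$, with $L^2$ norm $\|\cdot\|_\mu$, and let $H(w)=w_0+\sum_sa_sF_s(w_1,\dots,w_{L-1})$. Let $\mathcal K$ be the transition kernel from $W=(D_{t-1},\dots,D_{t-L})$ to $(D_t,\dots,D_{t-L+1})$ at this one date $t$. We choose a version in which the new coordinate always has a density between $\eta/2$ and $1/(2\eta)$. Then $\mu\mathcal K\le\eta^{-1}\mu$, so $\mathcal K$ has norm at most $\eta^{-1/2}$ on $L^2(\mu)$. Each measure $\mathcal K^L(w,\cdot)$ has a $\mu$-density in $[\eta^L,\eta^{-L}]$, and so does the law of any $L$ consecutive sample treatments.

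We have $\E[g_t\mid W]=\bar g(W)$, where $\bar g=\mathcal KH-H-m$ for a constant $m$. Thus $\|\bar g\|_\mu\le\eta^{-L/2}\|g_t\|_2$. Put $R=\sum_{j=0}^{L-1}\mathcal K^j\bar g$ and $H'=\mathcal K^LH$. Then
\[
\|R\|_\mu\le L\eta^{-L}\|g_t\|_2,\qquad H=H'-R-Lm,\qquad H'=\mathcal K^LH'-\mathcal K^LR-Lm.
\]
Write $\operatorname{osc}$ for the supremum minus the infimum. The density bounds give
\[
\operatorname{osc}H'\le(1-\eta^L)\operatorname{osc}H'+2\eta^{-L}\|R\|_\mu.
\]
Since $H'$ is bounded, it follows that
\[
\Var_\mu(H)^{1/2}\le\operatorname{osc}H'+\|R\|_\mu\le3L\eta^{-3L}\|g_t\|_2.
\]
On the other hand, $\Var_\mu(H)\ge\Var_\mu(w_0)=1/3$ and $\Var_\mu(H)\ge\eta^L\|h_T\|_2^2$. This proves the first claim, and Lemma \ref{basic}(i) gives the second. Q.E.D.

\section{Proofs}
\subsection{Proof of Proposition \ref{prop}}
Give sequences of random variables the inner product $\sum_t\E(w_tw_t')$, and write $\E_s=\E[\cdot\mid\oD_s]$. Decomposing each $h_t$ into martingale differences shows that the inner minimum in \eqref{info} is attained by
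\[
\Delta M_s=\frac1{T-s+1}\sum_{t\ge s}(\E_s-\E_{s-1})h_t.
\]
This martingale is bounded, and $\sum_t(h_t-M_t)=0$. The outer minimum is a finite-dimensional least squares problem. In (a) and (b), let $(a,M)$ attain $I(P)$ and let $e=h-M$.

\emph{(a)} The residual $e$ is orthogonal to the carryover terms. It also has mean zero, sums to zero and is adapted to the treatment history. So $\E\sum_te_tY_t=\tau_0I(P)$ in every structure with treatment law $P$, which gives identification.

Let $\mathcal Z_1\subset\dots\subset\mathcal Z_T$ be closed spaces of instruments, with $\mathcal Z_t$ consisting of centered functions of $\oD_t$. The cross-sectional demeaning in XW amounts to this centering. Summation by parts turns a combination $\sum_{t\ge2}z_{t-1}\Delta\{Y_t-\tau(\oD_t)\}$ of moment functions into $\sum_tw_t\{Y_t-\tau(\oD_t)\}$, where $w$ ranges over
\[
\mathcal W=\Big\{w:\ w_t\in\mathcal Z_t,\ \sum_tw_t=0\Big\}.
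\]
The benchmark variance of this combination is $\sum_t\E w_t^2$. Using an orthonormal basis of a finite-dimensional $\mathcal W$, we see that the information matrix of optimal GMM is the quadratic form that maps a coefficient vector to the squared norm of the projection of its sequence $h$ on $\mathcal W$. The inverse variance of $\hat\tau_0$ is the minimum of this form over vectors with first entry one.

The orthogonal complement of $\mathcal W$ in $\prod_t\mathcal Z_t$ consists of the sequences $(\Pi_t\xi)_t$, where $\Pi_t$ projects on $\mathcal Z_t$. The minimum is therefore $I(P)$ if all instruments are used, and it is $I^G(P)$ for linear lags with XW's linear instruments. In particular, $I^G(P)\le I(P)$.

Polynomials are dense in $L^2(P)$, so with polynomial instruments of increasing degree the quadratic form converges to the one for all instruments. If $I(P)>0$, this limit is nonsingular after we delete carryover terms that differ from combinations of the retained ones by martingales. The deletion changes neither $I(P)$ nor the validity of the moment conditions, because martingales are orthogonal to $\mathcal W$. The asymptotic variance thus converges to $1/I(P)$.

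Finally, XW's rank condition says that the form for linear instruments is nonsingular. If $I^G(P)>0$, a nonzero null vector $b$ must have $b_0=0$. Its sequence then satisfies both $h_t=\Pi_t\xi$ and $h_t\in\mathcal Z_{t-1}$, so $h_T=\dots=h_1=0$. But if $b_j$ is its first nonzero entry, then $j<L\le T$ and $h_{j+1}=b_j(D_1-\E D_1)\ne0$, a contradiction.

\emph{(b)} Let $\chi(x)=\epsilon\tanh(x/\epsilon)$, where $\epsilon>0$ is so small that $\epsilon|\Delta M_t|\le1/2$ for all $t$. We build a submodel indexed by $\delta$. Draw $U\sim N(0,1)$. In period $t$, draw $D_t$ from the density
\[
1+\Delta M_t\,\chi\Big(\delta\Big\{\sum_{j<t}\varepsilon_j-U\Big\}\Big)
\]
with respect to $P(\cdot\mid\oD_{t-1})$, and then draw an independent $\varepsilon_t\sim N(0,1)$. Set $Y_t(\od_t)=\delta h_t(\od_t)+U+\varepsilon_t$, the centering constant of $h_t$ being a time effect. This is a structure with $ACRW^*=\delta$, and it is the benchmark when $\delta=0$.

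The family is differentiable in quadratic mean, since it consists of Gaussian shifts and smooth tilts that are bounded away from zero. The score of $(U,\oD_T,\overline Y_T)$ at zero is
\[
\sum_th_t\varepsilon_t+\sum_t\Delta M_t\Big(\sum_{j<t}\varepsilon_j-U\Big)=\sum_te_t\varepsilon_t+M_T\Big(\sum_t\varepsilon_t-U\Big).
\]
The observed score is the conditional expectation of this given the data. At the benchmark, $\sum_t\varepsilon_t-U=\sum_tY_t-(T+1)U$ has conditional mean zero, and $\sum_te_t\varepsilon_t=\sum_te_tY_t$ is observed. So the Fisher information is $\sum_t\E e_t^2=I(P)$. The convolution theorem \citep[Chapters 8 and 25]{vdv} gives the claim.

\emph{(c)} Let $\oD_T\sim P$, and let $Z\sim N(0,\Sigma)$ be independent of it, where $\Sigma=\mathbf I+\mathbf 1\mathbf 1'$. Put $Y_t=\delta(h_t-M_t)+Z_t$. Since $\Sigma\succeq\mathbf I$, the divergence bound holds. It remains to find a structure that generates these data.

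Let $v_t=1/4-\delta^2M_t^2$ and $\rho=(v'\Sigma^{-1}v)^{1/2}$. Since $\mathbf 1'\Sigma^{-1}\mathbf 1<1$, we have $\rho\le1/4+\sqrt T\delta^2b^2\le17/64$. Draw $U\in\{-1/2,1/2\}$ with
\[
\E[U\mid\oD_T,Z]=-\delta M_T+\sqrt{\pi/2}\,\rho\operatorname{sign}(v'\Sigma^{-1}Z).
\]
This is possible because the right side has modulus at most $1/8+17\sqrt{\pi/2}/64<1/2$. Then $\E[U\mid\oD_t]=-\delta M_t$. Regressing $Z$ on the Gaussian variable $v'\Sigma^{-1}Z$ shows that $\E[UZ\mid\oD_T]=v$. For $\varepsilon_t=Z_t-\delta M_t-U$ we obtain
\[
\E[\varepsilon_t\mid\oD_t]=0,\qquad \E[U\varepsilon_t\mid\oD_t]=v_t+\delta^2M_t^2-1/4=0.
\]
As $U$ takes two values, $\E[\varepsilon_t\mid\oD_t,U]=0$. Moreover $Y_t=\delta h_t+U+\varepsilon_t$ and $\Var(\varepsilon_t)=2+\delta^2\E M_t^2-1/4\le2$.

To define potential outcomes, realize this joint law with i.i.d.\ uniform variables $\omega_1,\dots,\omega_{T+1}$ that are independent of $U$. Write $D_t$ as a function of $(U,\oD_{t-1},\omega_t)$, and the vector of errors as a function of $(U,\oD_T,\omega_{T+1})$. Substituting for the later treatments gives $\varepsilon_t=H_t(\oD_t,U,\omega_{t+1},\dots,\omega_{T+1})$. Define
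\[
\varepsilon_t(\od_t)=H_t(\od_t,U,\omega_{t+1},\dots,\omega_{T+1}),\qquad Y_t(\od_t)=\delta h_t(\od_t)+U+\varepsilon_t(\od_t),
\]
after resetting $H_t$ to zero at those values of $(\od_t,U)$ where its mean is not zero. These values form a null set for $(\oD_t,U)$, so the observed law is unchanged and \eqref{model} holds. Given $U$, the potential outcomes from period $t$ onward depend only on $\omega_{t+1},\dots,\omega_{T+1}$, while $\oD_t$ depends only on $\omega_1,\dots,\omega_t$. This proves \eqref{scia}.

If $I(P)=0$, we apply the construction to the bounded minimizer and obtain the observed law of the benchmark with $\delta\ne0$. Q.E.D.

\subsection{Proof of Theorem \ref{t1}}
Define $\theta>0$ by $\cosh^{2L}\theta=\kappa$, so that $Q=e^{2L\theta}$.

\emph{(a)} The hypothesis implies that $Q\ge16$. Apply Lemma \ref{root} with $\theta'=\theta-1/(2L)>0$ in place of $\theta$, and with $w=e^{-2L\theta'}=e/Q$.

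The function $f(u)=\cosh^{2L}u-1$ is a power series in $u^2$ with nonnegative coefficients and no constant term. Hence
\[
f'(u)/f(u)\ge\max\{2/u,\ 2L\tanh u\}\ge1.5\sqrt L,
\]
as one sees by treating $u\le L^{-1/2}$ and $u>L^{-1/2}$ separately. So $f(\theta')\le(\kappa-1)e^{-0.75/\sqrt L}$. Since $4.4wT\le4.4e/(16\sqrt L)<0.75/\sqrt L$, the lemma gives $\sum_{k<T}\psi_k^2<\kappa$.

Let $D_t=\sum_{k<t}\psi_k\nu_{t-k}$, where the $\nu_t$ are i.i.d.\ uniform on a symmetric interval so short that $|D_t|\le1$. This law has a density and belongs to $\mathcal V_\kappa$. For the coefficients $a$ associated with $A$, we have $\Delta h_t=\nu_t$. Thus $h$ is a martingale and $I(P)=0$.

Now mix this law with the uniform law on $[-1,1]^T$, giving the latter weight $\epsilon$. The variance inequality was strict, and the innovation variances of the mixture are at least $1-\epsilon$ times the original one. So the mixture is in $\mathcal V_\kappa$ for small $\epsilon$. Conditional on the past and on the mixture component, the mean of $\Delta h_t$ is bounded, and it vanishes in the first component. Jensen's inequality gives $\|g_t\|_2^2=O(\epsilon)$. Taking $M_t=h_t-\sum_{j\le t}g_j$ in \eqref{info} shows that the information is $O(\epsilon)$.

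\emph{(b)} Fix $a$ with $a_0=1$. Let $\tilde D_t=D_t-\E D_t$ for $1\le t\le T$, and let $\tilde D_t=0$ for all other integers $t$. With $\mathsf B$ the lag operator, define a form on real polynomials by
\[
\langle p,q\rangle=\frac1{\sigma^2T}\sum_{t\in\mathbb Z}\E\big[p(\mathsf B)\tilde D_t\cdot q(\mathsf B)\tilde D_t\big].
\]
The form is Toeplitz, and $\langle1,1\rangle\le\kappa$. If $p(0)=1$, then $p(\mathsf B)\tilde D_t$ has innovation $\nu_t$ for $1\le t\le T$, so $\langle p,p\rangle\ge1$. In particular, the form is positive definite and $\langle\Phi_n,\Phi_n\rangle\ge1$ for all $n$.

Write $|\beta_j|=\tanh\theta_j$. Then $\prod_{j\le L}\cosh^2\theta_j\le\kappa$, and convexity of $\log\cosh$ shows that the average of $\theta_1,\dots,\theta_L$ is at most $\theta$. The function $\log(1+\tanh u)=u-\log\cosh u$ is concave and increasing. Hence, for $n\le L$,
\[
\|\Phi_n\|_\infty^2\le(1+\tanh\theta)^{2L}=Q/\kappa.
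\]
Expanding $A$ in $\Phi_0,\dots,\Phi_L$ and using the Cauchy--Schwarz inequality, we get
\[
\|A\|_\infty^2\le\frac{(L+1)Q}\kappa\langle A,A\rangle\le\frac{(L+1)Q}\kappa\Big\{\frac\Gamma{\sigma^2T}+\frac{\kappa L(L+1)}T\|A\|_\infty^2\Big\}.
\]
The last term bounds the periods $T+1,\dots,T+L$, using $(\sum_j|A_j|)^2\le(L+1)\|A\|_\infty^2$. Since $T\ge8L^3Q\ge2L(L+1)^2Q$, it can be absorbed on the left, and $\|A\|_\infty^2\le4LQ\Gamma/(\kappa\sigma^2T)$. By Lemma \ref{basic}(iii),
\[
\|h_T\|_2^2\le\kappa\sigma^2L^2\|A\|_\infty^2/4\le L^3Q\Gamma/T\le\Gamma/8.
\]
The sequences $M$ in the definition of $I^G$ have orthogonal increments, so Lemma \ref{basic}(ii) applies. Q.E.D.

\subsection{Proof of Theorem \ref{t2}}
\emph{(a)} If $T\le L$, take i.i.d.\ uniform treatments and $a_j=1$ for all $j$. Then $h_t=D_1+\dots+D_t$ is a martingale. If $T>L$, apply Lemma \ref{doeblin}.

\emph{(b), upper bound.} We may assume that $c\le1$ and $L\ge4$. Apply Lemma \ref{root} with $w=1/(2T)$ and $L\theta=\log(4T/L)$. Its second condition holds because $(1-w)^L\ge1/2$. We have $L\theta^2\le\min\{1,4\lambda^2/L\}$ and $\cosh^{2L}\theta\le e^{L\theta^2}\le1+2L\theta^2$. Together with Lemma \ref{basic}(iii), this gives
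\[
\sum_{k=1}^{T-1}\psi_k^2\le80\lambda^2/L,\qquad\sum_j|a_j|\le7T.
\]
Let $\gamma=(1-\eta)/3$ and $s_t=-\sum_{j\ge1}A_jD_{t-j}$, and let $m_t$ be $s_t$ truncated to $[-\gamma,\gamma]$. Give $D_t$ the conditional density $d\mapsto(1+3m_td)/2$. This law belongs to $\mathcal O_\eta$, it is symmetric about zero, and its innovations are $\nu_t=D_t-m_t$. Put $M_t=\nu_1+\dots+\nu_t$, so that $|M_t|\le2T$.

We have $\Delta h_t=D_t-s_t$, and inverting $A$ gives $s_t=\sum_{k=1}^{t-1}\psi_k\Delta h_{t-k}$. Consider the event that $|\sum_{k=1}^{t-1}\psi_k\nu_{t-k}|\le\gamma$ for all $t\le T$. On this event, induction on $t$ shows that $m_t=s_t$ and $\Delta h_t=\nu_t$, so $h=M$. Each $\nu_t$ has a conditional range of length two. By the Azuma--Hoeffding inequality, the event fails with probability at most $2T\exp\{-\gamma^2L/(160\lambda^2)\}$. Since $|h_t-M_t|\le9T$ always,
\begin{equation}\label{ub}
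I(P)\le\sum_t\E(h_t-M_t)^2\le162\,T^4\exp\{-\gamma^2L/(160\lambda^2)\}.
\end{equation}
Finally, $\lambda\le\log T\le cL^{1/3}$ implies that $\log T\le c^3L/\lambda^2$. For small $c$, the right side of \eqref{ub} is thus at most $\exp(-cL/\lambda^2)$.

\emph{(b), lower bound.} Let $\lambda_0\ge208$ be a constant, depending only on $\eta$, that is chosen below. If $\lambda\le\lambda_0$, Lemma \ref{doeblin} suffices. Otherwise put $\ell=\lceil208^2L/\lambda^2\rceil$. Then $6\le\ell\le L$ and $T\ge2L$. As $L/\lambda^2\ge1$, it is enough to derive a contradiction from
\[
I(P)\le(\eta/12)^2(\eta/2)^\ell.
\]
For the minimizing $a$, this inequality and Lemma \ref{basic}(i) give
\begin{equation}\label{gsmall}
(2/\eta)^{\ell/2}\Big(\sum_t\|g_t\|_2^2\Big)^{1/2}\le\eta/6.
\end{equation}
Lemma \ref{key} with $s=0$ then has $K\le15$, and it gives $\|A\|_\infty\le375e^{\lambda/4}$.

For a bound in the other direction, let $\epsilon=\frac12\sqrt{\ell/T}$ and $\Lambda=\prod_t(1+\epsilon\nu_t)\ge0$. The conditional variances of the $\nu_t$ lie in $[\eta/3,1]$. Therefore
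\[
\E\Lambda=1,\qquad\E\Lambda^2\le e^{\ell/4}\le(2/\eta)^\ell,\qquad\E(\Lambda\nu_t)\ge\epsilon\eta/3.
\]
Since $h_T=\sum_t(\nu_t+g_t)$, the Cauchy--Schwarz inequality and \eqref{gsmall} give
\[
\E(\Lambda h_T)\ge\frac\eta6\sqrt{\ell T}-\frac\eta6\sqrt T\ge\frac\eta{12}\sqrt{\ell T}.
\]
But $|h_T|\le2\sum_j|a_j|\le L\|A\|_\infty$. Using $T/L=e^\lambda/2$, we conclude that $\|A\|_\infty\ge\eta e^{\lambda/2}/\lambda$. If $\lambda_0$ is large enough, this exceeds $375e^{\lambda/4}$ for all $\lambda>\lambda_0$, a contradiction.

\emph{(c)} Fix $a$ with $a_0=1$. The sample contains at least $T/(4L)$ disjoint windows of length $2L$. In one of them, $\max_t\|g_t\|_2^2\le4L\Gamma/T$. Apply Lemma \ref{key} to this window with $\ell=\lceil L^{1/3}\rceil$. Since $\Gamma/T\ge\eta/3$, we get
\[
\|h_T\|_2\le L\|A\|_\infty\le\exp(C_1L^{1/3})\sqrt{\Gamma/T}
\]
for a constant $C_1$ depending only on $\eta$. If $T\ge4\exp(2C_1L^{1/3})$, Lemma \ref{basic}(ii) applies, and $\sigma^2\ge\eta/3$ completes the proof. Q.E.D.

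\subsection{Proof of Theorem \ref{t3}}
Part (a) is contained in Lemma \ref{doeblin}. That lemma also gives
\[
\|h_T\|_2\le e^{CL}\min_{t>L}\|g_t\|_2\le e^{CL}\sqrt{\Gamma/(T-L)},
\]
so (c) follows from Lemma \ref{basic}(ii).

For (b), we construct treatments whose magnitudes record their own running sum. Let $n$ be the largest integer of the form $2^k-1$ with $2n\le L-1$. Then $n\ge L/5$ for $L\ge15$. We need two standard facts \citep{mws}. First, there is a word $u\in\{0,1\}^n$, a maximal-length sequence, any two distinct cyclic shifts of which differ in $(n+1)/2$ places. Second, there are at least $e^{n/8}$ words in $\{0,1\}^n$ at mutual Hamming distance at least $n/4$. This is the Gilbert--Varshamov bound combined with Hoeffding's inequality.

Put $p=\sqrt\eta/2$, $c_1=(1/2-p)^2/4$ and $J=\lfloor e^{c_1n}\rfloor$. Since $c_1\le1/16$, we can divide $[-T,T]$ into $J$ equal cells and assign to each cell a different word from the second family.

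\emph{The treatment law.} Label the four quarters of $[0,1]$ by pairs of bits. In each period an intended pair is specified, and each of its bits is flipped independently with probability $p$. Then $|D_t|$ is drawn uniformly from the resulting quarter, and $D_t$ receives an independent fair sign. The conditional density lies between $2p^2=\eta/2$ and $2(1-p)^2\le1/(2\eta)$. Also, $M_t=D_1+\dots+D_t$ is a mean zero martingale.

Divide time into consecutive blocks of length $n$. In the block that starts in period $bn+1$, the intended first bits spell $u$. The intended second bits spell the word of the cell containing $M_{bn}$. This defines $P\in\mathcal O_\eta$.

\emph{The carryover term.} If its oldest argument is zero, let $F(d_{t-1},\dots,d_{t-L+1})$ be the sum of its arguments. Almost surely this happens exactly when $t<L$, and then $D_t+F=M_t$.

Otherwise, $F$ first matches the first bits of the latest $n$ treatments to the nearest cyclic shift of $u$. If the match is correct, it reveals $t$ modulo $n$ and so locates the latest completed block, which lies among the latest $2n-1$ treatments. Next, $F$ matches the second bits of that block to the nearest assigned word. It returns the midpoint of the corresponding cell plus the sum of the treatments from the start of that block through period $t-1$. With any fixed rule for ties, $F$ is bounded by $T+L$ and does not depend on $t$.

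\emph{The error.} A wrong word at distance $d\ge n/4$ from the intended one can be selected only if at least half of those $d$ bits are flipped. By Hoeffding's inequality, this has probability at most $e^{-2c_1n}$. So both matches are correct except with probability at most $(n+J)e^{-2c_1n}$, and then $|D_t+F-M_t|\le T/J$. In all cases $|D_t+F-M_t|\le4T$. Centering can only reduce second moments. With $a=(1,1)$ we therefore have
\begin{equation}\label{ub2}
I(P)\le\sum_t\E(h_t-M_t)^2\le T^3\big\{J^{-2}+16(n+J)e^{-2c_1n}\big\}.
\end{equation}
For small $c$ and large $L$, the right side is at most $e^{-cL}$ whenever $T\le e^{cL}$. Q.E.D.

\subsection{Proof of Corollary \ref{cor}}
The martingales in \eqref{ub} and \eqref{ub2} are bounded by $2T$. Compare the benchmark with the structure of Proposition \ref{prop}(c) for $\delta=T^{-5/4}/16$. For the stated values of $N$, the divergence between the two sample laws is at most $\delta^2/2\le1/512$. By Pinsker's inequality, their total variation distance is at most $1/32$. An estimate cannot be at distance less than $\delta/2$ from both $0$ and $\delta$. The two error probabilities therefore sum to at least $31/32$, and one of them exceeds $0.48$. Q.E.D.
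\end{appendices}
\end{document}
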